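# Biased-Belief Equilibrium beyond Two Players

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a biased-belief equilibrium (BBE), players best reply to distorted views of their opponents' strategies, and nobody gains by adopting another distortion. Heller and Winter (2020) gave necessary conditions, and stronger sufficient conditions, for BBE outcomes in smooth concave two-player interval games with positive externalities and strategic complements, substitutes or opposites. We give a necessary and sufficient condition for these games. For strictly concave payoffs and order-preserving beliefs, we also characterize the strong BBE outcomes for any number of players, when all players have complements or all have substitutes. Under complements, the two-player overinvestment condition carries over. Under substitutes with at least three players, underinvestment is no longer necessary, and an explicit payoff bound determines when a player can overinvest. In these games every profile near an interior Nash equilibrium is a strong BBE outcome, including profiles that Pareto dominate the equilibrium.

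## 1 Introduction

A player who is known to misread her opponents can benefit from her mistake, because they must adjust to the way she reacts. Heller and Winter (2020), henceforth HW, turn this observation into an equilibrium concept for two-player games. Their main results relate the biases that can persist to the structure of the game. With strategic complements, each player invests at least as much as a true best reply. With strategic substitutes, each invests at most that much, so Cournot duopolists cannot collude.

These results leave two questions open. HW's necessary conditions differ from their sufficient conditions, so the set of outcomes is not determined exactly. Their analysis also does not cover situations in which a deviator's opponents react to one another. This paper addresses both questions.

**Solution Concept.** Each player chooses an investment from an interval and benefits from the investments of the others. A biased belief is a continuous map from her opponents' actual strategies to the strategies she perceives. It is monotone if it preserves the coordinatewise order. In a *strong BBE*, beliefs are monotone, and a player who changes her belief gains in no equilibrium of the resulting game. A *monotone weak BBE* requires only one equilibrium in which she does not gain. Both definitions extend directly to $n$ players. For two players we also use HW's intermediate notion, called simply BBE.

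**Main Results.** Propositions 1 and 2 allow any number of players and assume that payoffs are strictly concave in own strategy.

Proposition 1 concerns strategic complements. A profile is a strong BBE outcome if and only if it is undominated, gives each player at least her undominated minmax payoff, and has every player weakly overinvesting.

Proposition 2, our central result, concerns strategic substitutes. When a player lowers her investment, monotone beliefs prevent her opponents from all lowering theirs. With one opponent, this rules out punishment. With several, one opponent, whom we call a *sentinel*, can raise her investment slightly, and the others can respond to this rise by cutting theirs sharply. We show that this is the best available punishment and that it can be arranged against all players at once. The resulting characterization is the same for strong BBE and for monotone weak BBE.

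Proposition 3 returns to two players and to HW's assumption of weak concavity. It determines the set of BBE outcomes exactly in all three of their classes of games. HW's necessary conditions turn out to be sufficient under complements, but not under substitutes.

**Empirical Predictions.** HW predict that cooperation is harder to sustain under substitutes than under complements, and that both environments favor wishful thinking. The predictions for substitutes depend on there being only two players. In any of our strictly concave games with substitutes, at least three players and an interior Nash equilibrium, some strong BBE outcome Pareto dominates that equilibrium. If payoffs depend on the opponents only through their total investment, the outcome we exhibit requires every player to be pessimistic. For instance, three Cournot firms with linear demand can share the monopoly profit.

**Structure.** Section 2 reviews earlier work and Section 3 sets out the model. Section 4 contains the results and Section 5 concludes. The longer proofs are in the Appendix.

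## 2 Related Literature and Contributions

The closest results are Propositions 4–6 of HW, which our three propositions together imply. We take from HW the solution concepts, the undominated minmax payoff, and the idea of a belief that ignores changes in one direction and exaggerates changes in the other. Proposition 1 combines this idea with the usual monotone iteration for supermodular games (Milgrom and Roberts, 1990). HW also prove a folk theorem for two-player interval games with non-monotone beliefs (their Proposition 9). The cooperative outcomes obtained here use monotone beliefs.

Other distortions have been studied in similar environments. Halpern, Heller and Winter (2022) consider players who treat different payoffs as equal. He and Libgober (2025) study the evolutionary stability of misspecified models, with a Cournot duopoly as an illustration.

A biased belief commits its holder to a reaction function, which connects our results to the commitment folk theorems of Tennenholtz (2004) and Kalai, Kalai, Lehrer and Samet (2010). Gudmundsson and Hougaard (2025) let players in a finite game commit to arbitrary reaction functions. They show that every outcome can be supported with at least four players, or with three players who each have at least three actions. Their construction deters a deviation by leaving no consistent action profile, an event to which they assign payoff $-\infty$. In our model a consistent profile always exists, and equilibrium reactions must be continuous and monotone.

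The proof of Proposition 2 borrows an idea from Smale (1976), who showed that systems of competing species can display arbitrary dynamics. A large term common to all players makes the system monotone, while a small arbitrary term governs behavior near a simplex. Our task is to choose the small term so that it controls every equilibrium after every player's deviation.

## 3 Model

### 3.1 Underlying Game

There are $n\ge2$ players. Player $i$ chooses an *investment* $s_i$ from a nondegenerate compact interval $S_i$, and $S=\prod_iS_i$. Her payoff $\pi_i:S\to\mathbb R$ is twice continuously differentiable and concave in $s_i$. Externalities are positive: $\partial\pi_i/\partial s_j>0$ for $j\ne i$. The game is *strictly concave* if each $\pi_i$ is strictly concave in $s_i$.

Player $i$ *has complements* if $\partial^2\pi_i/\partial s_i\partial s_j>0$ on $S$ for all $j\neq i$. She *has substitutes* if all these derivatives are negative. We assume that each player is of one of these two kinds. A two-player game with one player of each kind is what HW call a game with strategic opposites.

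Let $BR_i(s_{-i})$ be the set of best replies, which we treat as a number in strictly concave games. A strategy is *undominated* if it is a best reply to some $s_{-i}\in S_{-i}$. The undominated strategies form an interval $U_i=[\ell_i,u_i]$ (Lemma 1), and $U=\prod_iU_i$. The *undominated minmax payoff* is
$$M_i=\max_{x\in S_i}\pi_i(x,\ell_{-i}).$$

Vectors are ordered coordinatewise. We write $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$. The subscript $-ij$ omits players $i$ and $j$.

### 3.2 Biased Beliefs and the Biased Game

A *biased belief* of player $i$ is a continuous map $\psi_i:S_{-i}\to S_{-i}$. It is *monotone* if $t\le t'$ implies $\psi_i(t)\le\psi_i(t')$, and *blind* if it is constant. A profile $s$ is an equilibrium of the biased game $G_\psi$ if $s_i\in BR_i(\psi_i(s_{-i}))$ for every $i$. Equilibria exist by Kakutani's theorem, and they all lie in $U$.

### 3.3 Weak BBE, Strong BBE and BBE

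Let $\psi^*$ be a profile of monotone biased beliefs, and let $s^*$ be an equilibrium of $G_{\psi^*}$. A *deviation* of player $i$ is any biased belief $\psi_i'$, monotone or not. Its equilibria are those of $G_{(\psi_i',\psi^*_{-i})}$. Such an equilibrium $s$ is *profitable* if $\pi_i(s)>\pi_i(s^*)$.

**Definition 1.** The pair $(\psi^*,s^*)$ is a *monotone weak BBE* if every deviation has an unprofitable equilibrium. It is a *strong BBE* if no deviation has a profitable equilibrium.

**Definition 2.** Let $n=2$. An equilibrium $(s_i,s_j)$ of a deviation of player $i$ is *implausible* if $\psi_j^*(s_i)=\psi_j^*(s_i^*)$, $s_j\neq s_j^*$, and $(s_i,s_j^*)$ is also an equilibrium of that deviation. Otherwise it is *plausible*. The pair $(\psi^*,s^*)$ is a *BBE* if every deviation has a plausible unprofitable equilibrium.

In each case $s^*$ is called the *outcome*. For $n=2$ these are HW's definitions.

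## 4 Main Results

In the proofs of the propositions and in Lemma 3, we translate the strategy intervals so that the candidate outcome is $s^*=0$. We write $v_i=\pi_i(s^*)$.

### 4.1 Preliminary Results

Under each of the three notions, an outcome satisfies

- **(I)** $s^*\in U$;
- **(II)** $\pi_i(s^*)\ge M_i$ for every $i$.

For (II), note that a player who deviates to the identity map best replies to a profile $s_{-i}\ge\ell_{-i}$ in every equilibrium. This is the argument of HW's Proposition 3.

The first lemma shows that any undominated strategy can be induced by a belief that varies continuously and monotonically with it. Part (a) is standard.

**Lemma 1.** *Let player $j$ have complements.*

*(a) If $t\le t'$, $t\ne t'$, $y\in BR_j(t)$ and $y'\in BR_j(t')$, then either $y<y'$, or $y=y'$ is an endpoint of $S_j$.*

*(b) The set $U_j$ is a compact interval, and there is a continuous nondecreasing map $\beta_j:U_j\to S_{-j}$ with $y\in BR_j(\beta_j(y))$ for all $y$.*

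*If $j$ has substitutes, the same holds with $y>y'$ in (a) and with $\beta_j$ nonincreasing in (b).*

*Proof.* If (a) fails, then $y\ge y'$, $y>\min S_j$ and $y'<\max S_j$. This gives the contradiction
$$0\le\partial_j\pi_j(y,t)\le\partial_j\pi_j(y',t)<\partial_j\pi_j(y',t')\le0.$$

For (b), restrict beliefs to the diagonal segment from $\min S_{-j}$ to $\max S_{-j}$. Since $BR_j$ has a closed graph and nonempty interval values, the image of this segment is a compact interval. By (a), it contains the least and the greatest of all best replies, so it equals $U_j$.

If $\ell_j=u_j$, take $\beta_j$ constant. Otherwise, by (a), each $y\in(\ell_j,u_j)$ is a best reply to exactly one point $\beta_j(y)$ of the segment. This map is nondecreasing, and it is continuous because its graph is closed. Extend it to the endpoints by taking limits. The case of substitutes is symmetric. ∎

In strictly concave games we can therefore construct reaction functions instead of beliefs.

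**Lemma 2.** *Let the game be strictly concave and let $s^*\in U$. For each $j$, let $R_j:U_{-j}\to U_j$ be continuous with $R_j(s^*_{-j})=s_j^*$. Suppose that $R_j$ is nondecreasing if $j$ has complements and nonincreasing if $j$ has substitutes. Call $s\in U$ an $i$-profile if $s_j=R_j(s_{-j})$ for all $j\neq i$. If $\pi_i(s)\le\pi_i(s^*)$ for every $i$ and every $i$-profile $s$, then $s^*$ is a strong BBE outcome.*

*Proof.* Extend $R_j$ to $S_{-j}$ by first projecting each coordinate onto $U_k$. The belief $\psi_j^*=\beta_j\circ R_j$ is continuous and monotone, and $BR_j\circ\psi^*_j=R_j$. Hence $s^*$ is an equilibrium of $G_{\psi^*}$, and every equilibrium of a deviation of $i$ is an $i$-profile. ∎

Next, let $L$ bound the absolute values of all first derivatives of the payoffs. Let $c>0$ be the minimum of $\partial_j\pi_i(s_i^*,s_{-i})$ over $i\neq j$ and $s_{-i}$. Moving first from $0$ to $(0,s_{-i})$ and then to $s$ gives
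$$\pi_i(s)\le v_i+L|s_i|+L\sum_{j\ne i}s_j^+-c\sum_{j\ne i}s_j^-.\tag{1}$$
For $d\ge0$, define the punishment $\rho_j(d)=\max\{\ell_j,-Ld/c\}$.

**Lemma 3.** *Assume (I) and (II). If $\ell_j\le s_j\le\rho_j(|s_i|)$ for all $j\ne i$, then $\pi_i(s)\le v_i$.*

*Proof.* If $s_{-i}=\ell_{-i}$, then $\pi_i(s)\le M_i\le v_i$. Otherwise some $j\ne i$ has $s_j\le-L|s_i|/c$. Since $s_{-i}\le0$, inequality (1) gives the claim. ∎

### 4.2 Games with Strategic Complements

Under complements, the only further restriction on strong BBE outcomes is overinvestment, whatever the number of players.

**Proposition 1.** *Let the game be strictly concave, and let all players have complements. A profile $s^*$ is a strong BBE outcome if and only if it satisfies (I), (II) and*

- ***(III)** $s_i^*\ge BR_i(s^*_{-i})$ for every $i$.*

*Proof.* Let $(\psi^*,0)$ be a strong BBE, and suppose that $x=BR_i(0)>0$. With the blind belief $0$, player $i$ plays $x$. The map
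$$s_{-i}\mapsto\big(BR_j(\psi_j^*(x,s_{-ij}))\big)_{j\ne i}$$
is continuous and nondecreasing, and it sends $0$ to a nonnegative vector. Its iterates from $0$ therefore increase to a fixed point $s_{-i}\geq0$. Then $(x,s_{-i})$ is an equilibrium of the deviation, and $\pi_i(x,s_{-i})\ge\pi_i(x,0)>v_i$, a contradiction.

Conversely, assume (I)–(III) and put $R_j(s_{-j})=\rho_j(\sum_{k\ne j}s_k^-)$. Every $i$-profile has $s_{-i}\le0$. If $s_i\ge0$, then (III) and concavity give $\pi_i(s)\le\pi_i(s_i,0)\le v_i$. If $s_i<0$, then Lemma 3 applies. Lemma 2 completes the proof. ∎

Call a game *aggregative* if each $\pi_i$ depends on $s_{-i}$ only through the sum of its coordinates. In such a game, player $i$ *thinks wishfully* if the coordinates of $\psi_i^*(s^*_{-i})$ sum to at least $\sum_{j\ne i}s_j^*$. Otherwise she is *strictly pessimistic*. HW's two qualitative conclusions about complements now extend to $n$ players.

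**Corollary 1.** *In the setting of Proposition 1, every strong BBE outcome $s^*$ is weakly above some Nash equilibrium. If the game is aggregative and $s_i^*$ is interior to $S_i$, then player $i$ thinks wishfully.*

*Proof.* By (III), the iterates of the best-reply map from $s^*$ decrease to a Nash equilibrium. In an aggregative game, Lemma 1(a) applies to sums, since every sum is attained on the diagonal of $S_{-i}$. Strict pessimism would thus give $s_i^*<BR_i(s^*_{-i})$. ∎

**Remark 1.** For $n\ge3$, Proposition 1 needs the strong notion. Suppose that $s^*=0$ is interior to $U$ and satisfies (II). Replace $L/c$ in $\rho_j$ by a sufficiently large constant, and use the reaction functions above. Then $\ell_{-i}$ is a fixed point of the opponents' reactions whatever $i$ does. Hence $s^*$ is a monotone weak BBE outcome even if (III) fails.

### 4.3 Games with Strategic Substitutes

For $j\ne i$, define
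$$W_{ij}(s^*)=\max_{x\in S_i,\ x\le s_i^*}\pi_i(x,s_j^*,\ell_{-ij}).$$
This is the most that player $i$ can earn without raising her investment, when $j$ stays at $s_j^*$ and all other players choose their lowest undominated strategies. The next result shows that these bounds determine exactly when overinvestment can be sustained.

**Proposition 2.** *Let the game be strictly concave, and let all players have substitutes. The following are equivalent.*

1. *$s^*$ is a strong BBE outcome.*
2. *$s^*$ is a monotone weak BBE outcome.*
3. *$s^*$ satisfies (I), (II) and*
   - ***(III′)** for every $i$ with $s_i^*>BR_i(s^*_{-i})$, there is $j\ne i$ with $s_j^*<u_j$ and $\pi_i(s^*)>W_{ij}(s^*)$.*

If $n=2$, then $W_{ij}(s^*)\ge\pi_i(s^*)$, and (III′) reduces to HW's underinvestment condition.

*Proof that 1 implies 2 and that 2 implies 3.* The first implication holds because equilibria exist.

For the second, let $(\psi^*,0)$ be a monotone weak BBE with $BR_i(0)<0$. Consider the deviation
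$$\psi_i'(s_{-i})=\beta_i\big(\min\{BR_i(s_{-i}),0\}\big).$$
It makes player $i$ maximize her true payoff subject to $s_i\le0$. Let $s$ be an unprofitable equilibrium of this deviation.

Suppose that $s_{-i}\le0$. Then $s\le0$, so for each $j\neq i$,
$$s_j=BR_j(\psi_j^*(s_{-j}))\ge BR_j(\psi_j^*(0))=0.$$
Thus $s_{-i}=0$ and $s_i=BR_i(0)$, which is profitable. It follows that $0<s_j\le u_j$ for some $j\neq i$. Since $s_{-ij}\ge\ell_{-ij}$ and externalities are positive,
$$v_i\ge\pi_i(s)=\max_{x\le0}\pi_i(x,s_{-i})>W_{ij}(s^*).\qquad∎$$

*Sketch of the proof that 3 implies 1 (full proof in Appendices A.1 and A.2).* We rescale investments so that a tiny increase counts as much as a large decrease. Each player reacts mainly by trying to keep the rescaled total constant. Such reactions are decreasing, and they remain so after a small perturbation. The perturbation decides how the total is divided among the non-deviators.

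When $i$ invests less, her sentinel $j$ should receive almost the whole total, which in the original units is a negligible increase. The difficulty is that different deviators may need different sentinels, and a deviator must not be able to exploit a punishment designed for someone else. We resolve this by explicit formulas in the simpler cases. In the remaining case we move finitely many points along suitable paths on a sphere.

With a third player, the slack in (III′) at an interior Nash equilibrium allows outcomes in every direction from it.

**Corollary 2.** *In the setting of Proposition 2, let $n\ge3$, and let $s^e$ be a Nash equilibrium in the interior of $S$. Every profile in some neighborhood of $s^e$ is a strong BBE outcome. For small $\tau>0$, the outcome $s^e+\tau(1,\dots,1)$ gives every player strictly more than $s^e$. If the game is aggregative, every player is strictly pessimistic in every strong BBE with this outcome.*

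*Proof.* By Lemma 1(a), $s^e$ is interior to $U$. Hence $\pi_i(s^e)>M_i$. Since $n\ge3$, we also have $\pi_i(s^e)>W_{ij}(s^e)$ for all $j\ne i$. By continuity these inequalities hold near $s^e$, so Proposition 2 applies there.

The derivative of $\pi_i(s^e+\tau(1,\dots,1))$ at $\tau=0$ is $\sum_{j\ne i}\partial_j\pi_i(s^e)>0$. Finally, player $i$'s true best reply at the new profile is at most $s_i^e$. In an aggregative game she can therefore play $s_i^e+\tau$ only if she underestimates her opponents' total. ∎

With two players, in contrast, no BBE outcome lies strictly above a unique Nash equilibrium in both coordinates (HW, Corollary 4).

**Remark 2.** The proof of Proposition 2 uses the strict inequality $\partial\pi_i/\partial s_j>0$ only where $s_i\le s_i^*$. Elsewhere the weak inequality suffices. The proposition therefore covers the profiles with positive outputs in the next example.

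**Example 1** (*Cournot competition*). Firm $i$ produces $q_i=1-s_i\in[0,1]$ and earns $q_i(1-\sum_kq_k)$. Its undominated outputs form the interval $[0,\frac12]$. For $n\ge3$,
$$M_i=0,\qquad W_{ij}=\max_{q\ge q_i^*}\,q\Big(1-q-q_j^*-\frac{n-2}{2}\Big).$$
Consider profiles in which all outputs are positive. If $n\ge4$, then $W_{ij}<0$. Such a profile is then a strong BBE outcome if and only if every $q_i^*\le\frac12$ and $\sum_kq_k^*\le1$.

If $n=3$ and each firm produces $q$, then (I) and (II) amount to $q\le\frac13$. Condition (III′) holds for $q\in[\frac16,\frac13]$. For $q<\frac16$ it reads $q(1-3q)>\frac14(\frac12-q)^2$. The sustainable positive symmetric outputs are thus
$$\frac{5-2\sqrt3}{26}<q\le\frac13.$$

This range includes the monopoly division $q=\frac16$, where each firm earns $\frac1{12}$. Simple beliefs support it. Number the firms modulo 3. Firm $j$ always believes that firm $j+1$ produces $\frac16$. When firm $j-1$ produces $\frac16+d$, firm $j$ perceives its output as
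$$\tfrac12+\tfrac d2\quad\text{if }d\ge0,\qquad\max\{0,\tfrac12+18d\}\quad\text{if }d<0.$$
Firm $j$ then produces $\frac16-\frac d4$ if $0\le d\le\frac13$, and $\frac16+\min\{\frac14,9|d|\}$ if $d<0$.

Suppose that a deviator produces $\frac16+d$ with $0\le d\le\frac13$. The next firm contracts by $\frac d4$, and the third expands by $\min\{\frac14,\frac{9d}4\}$. The deviator earns
$$\max\Big\{\tfrac1{12}-3d^2,\ \tfrac34\big(\tfrac16+d\big)\big(\tfrac13-d\big)\Big\}\le\tfrac1{12}.$$
If it produces $q<\frac16$, its rivals together produce at least $\frac13$, and it earns at most $q(\frac23-q)<\frac1{12}$. These beliefs therefore form a strong BBE. Each firm perceives a rival output of $\frac23$, twice the true amount.

### 4.4 Two-Player Games without Strict Concavity

Now let $n=2$, with either kind of player in either role. Fix $i$, and let $j$ be her opponent. Write $x\succ_ix'$ for $x>x'$ if $j$ has complements, and for $x<x'$ if $j$ has substitutes. Let $t_i^0$ be the $\succ_i$-least point of $S_i$. This is the belief under which $j$ invests least.

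**Proposition 3.** *Let $n=2$. A profile $s^*$ is a BBE outcome if and only if $s^*\in U$ and every player $i$ with $s_i^*\notin BR_i(s_j^*)$ satisfies the following conditions:*

- *(a) $s_i^*\succ_ix$ for all $x\in BR_i(s_j^*)$.*
- *(b) $\pi_i(s^*)\ge M_i$.*
- *(c) At least one of the following holds:*
  - *(c1) $s_j^*\notin BR_j(t_i^0)$;*
  - *(c2) $s_j^*=\max S_j$, and for each $t\in S_j$ there is $x\in BR_i(t)$ with $s_i^*\succ_ix$.*

The proof is in Appendix A.3. Together with $s^*\in U$, conditions (a) and (b) are HW's necessary conditions. Their sufficient conditions replace (b) by
$$\pi_i(s^*)>\tilde M_i:=\min_{t\in U_i}\ \max_{x\in S_i,\ y\in BR_j(t)}\pi_i(x,y).$$
This inequality implies (b), because $\tilde M_i\ge M_i$. It also implies (c1). Indeed, if $s_j^*\in BR_j(t_i^0)$, then every $BR_j(t)$ contains a strategy weakly above $s_j^*$, so $\tilde M_i\ge\pi_i(s^*)$.

**Corollary 3.** *If $n=2$ and both players have complements, then $s^*$ is a BBE outcome if and only if it satisfies (I), (II) and $s_i^*\ge\min BR_i(s_j^*)$ for both players.*

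*Proof.* It suffices to show that these conditions imply (c1) whenever $s_i^*>\max BR_i(s_j^*)$. Suppose instead that $s_j^*\in BR_j(\min S_i)$. Since $s_i^*>\min S_i$ and $s_j^*\ge\min BR_j(s_i^*)$, Lemma 1(a) shows that $s_j^*$ is an endpoint of $S_j$. If it is the lower endpoint, then $M_i>\pi_i(s^*)$. If it is the upper endpoint, then $\max BR_i(s_j^*)=u_i\ge s_i^*$. Both are contradictions. ∎

**Example 2** (*Condition (c) matters under substitutes*). Let $S_i=[0,1]$ and $\pi_i=s_i(1-s_j)+2s_j$. Then $BR_j(1)=[0,1]$, $BR_j(t)=\{1\}$ for $t<1$, and $M_i=1$. The profile $(\frac12,\frac12)$ is undominated, pays each player $\frac54$, and has both players underinvesting. It violates (c), so it is not a BBE outcome.

## 5 Conclusion

In strictly concave games, the number of players affects the two main classes differently. Under complements, strong BBE requires overinvestment for every $n$. Under substitutes, a third player allows one opponent's accommodation to trigger another's punishment. This makes cooperation possible, and in aggregative games the overinvestment it involves requires pessimism. Comparing elicited beliefs in duopolies and triopolies would be a natural test.

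For $n\ge3$, we have not characterized outcomes in games that contain both kinds of player or that are only weakly concave. Our general construction also lets a player's perception of one opponent depend on what another opponent does. Example 1 shows that collusion does not need this dependence. Whether Proposition 2 holds in full without it remains open.

## Appendix A: Proofs

### A.1 Proof of Proposition 2 (Sufficiency)

Assume (I), (II) and (III′), with $s^*=0$. We construct reaction functions that satisfy Lemma 2.

Call $i$ an *overinvestor* if $BR_i(0)<0$. If there is no overinvestor, take $R_j(s_{-j})=\rho_j(\sum_{k\ne j}s_k^+)$. An $i$-profile with $s_i\le0$ then satisfies $\pi_i(s)\le\pi_i(s_i,0)\le v_i$, and one with $s_i>0$ is covered by Lemma 3. From now on, assume that there is an overinvestor.

**Step 1: Sentinels.** Let
$$D=\{k:\ell_k<0\},\qquad H=\{k:u_k>0\}$$
be the players who can move down and those who can move up. Call $j$ a *sentinel for $i$* if $j\in H\setminus\{i\}$ and $v_i>W_{ij}$.

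Every overinvestor $i$ belongs to $D$ and, by (III′), has a sentinel $j$. Moreover $D\setminus\{i,j\}\neq\emptyset$, since otherwise $W_{ij}\ge v_i$. For the remaining players we have the following fact.

> (∗) If $i$ is not an overinvestor, $j\in H\setminus\{i\}$ and $D\setminus\{i,j\}\ne\emptyset$, then $j$ is a sentinel for $i$.

Indeed, for $x\le0$ we have $\pi_i(x,0,\ell_{-ij})<\pi_i(x,0)\le v_i$.

We claim that, after relabeling the players, one of two cases holds.

- **Case A.** Player 1 is a sentinel for every other player. In addition, she has a sentinel, or $1\notin D$, or $H=\{1\}$.
- **Case B.** We have $H\subseteq D$ and $|H|\ge2$, and each $i\in D$ has a sentinel $j(i)$. Either $|D|\ge4$, or $|D|=3$ and $j(\cdot)$ is a cyclic permutation of $D$.

Suppose first that some player, say 1, lies in $H\setminus D$. Then $W_{i1}=\max_{x\le0}\pi_i(x,\ell_{-i})\le W_{ij}$ for all $i\ne1$ and $j\neq i$. So she is a sentinel for every overinvestor. Since $|D|\ge2$, fact (∗) covers all other players $i\neq1$, and Case A holds.

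Suppose next that $H\subseteq D$, so that $|D|\ge3$. By (III′) and (∗), every $i$ with $H\setminus\{i\}\neq\emptyset$ has a sentinel. If $|H|=1$, Case A holds. Otherwise choose a sentinel $j(i)$ for each $i\in D$. Case B then holds unless $|D|=3$ and two members of $D$ have the third as their sentinel. In that event the third is also a sentinel for all players outside $D$, by (∗), and Case A holds. This proves the claim.

**Step 2: Unprofitable profiles.** For $\eta>0$, introduce the coordinates
$$z_k=s_k/|\ell_k|\ \text{ if }s_k<0,\qquad z_k=s_k/\eta\ \text{ if }s_k\ge0.$$
This is an increasing homeomorphism from $U_k$ onto $[a_k,b_k]$. Here $b_k=u_k/\eta$, while $a_k=-1$ for $k\in D$ and $a_k=0$ otherwise. Put
$$\sigma(z)=\sum_kz_k,\qquad\mu(z)=\max_kz_k^-.$$

We claim that for all small enough $\varepsilon\in(0,1)$ and $\eta>0$, each of the following conditions implies $\pi_i(s)\le v_i$:

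- **(S1)** $z_{-i}=a_{-i}$.
- **(S2)** $\max_kz_k\le2n\mu(z)$ and $z_i\ge-\varepsilon\mu(z)$.
- **(S3)** $\max_kz_k\le2n$, and for some sentinel $j$ for $i$, we have $z_k\le a_k+\varepsilon$ for all $k\ne i,j$.

Under (S1) the payoff is at most $M_i$.

Under (S2), either $z=0$, or $\mu(z)>0$ is attained at a player other than $i$. In the latter case (1) gives
$$\pi_i(s)-v_i\le\mu(z)\Big(L\varepsilon|\ell_i|+2n^2L\eta-c\min_{k\in D}|\ell_k|\Big),$$
which is negative for small $\varepsilon$ and $\eta$.

Under (S3), comparison with the profile $(\min\{s_i,0\},0,\ell_{-ij})$ gives
$$\pi_i(s)\le W_{ij}+L\Big(2n^2\eta+\varepsilon\sum_k|\ell_k|\Big),$$
which is below $v_i$ for small $\varepsilon$ and $\eta$.

Fix such $\varepsilon$ and $\eta$, with $\eta$ also small enough that $b_k>n$ for all $k\in H$.

**Step 3: The form of the reaction functions.** We use functions $g_j=\sigma+E_j$, where $E_j(0)=0$ and $E_j$ has Lipschitz constant below 1 for the norm $\|\cdot\|_1$. Each $g_j$ is then increasing in every coordinate, at a rate bounded away from zero.

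Let $R_j(z_{-j})$ be the unique real zero of $g_j(\cdot,z_{-j})$, projected onto $[a_j,b_j]$. This function is continuous and nonincreasing, and $R_j(0)=0$. The same is true in the original coordinates. Every $i$-profile satisfies, for all $j\ne i$,
$$z_j>a_j\ \Rightarrow\ g_j(z)\le0,\qquad z_j<b_j\ \Rightarrow\ g_j(z)\ge0.\tag{2}$$
It remains to choose the $E_j$ so that every $i$-profile is unprofitable.

**Step 4: Case A.** If player 1 has a sentinel, label that sentinel 2. Put
$$E_1=0,\qquad E_2=\tfrac14\|z\|_1,\qquad E_k=\tfrac12\|z\|_1\quad(k\ge3).$$
Let $z\ne0$ be an $i$-profile that violates (S1). By (2), some $g_j(z)\le0$. Hence $\sigma(z)\le0$ and $\max_kz_k\le n\mu(z)\le n$.

If $i\neq1$, then $z_1<b_1$ gives $g_1(z)\ge0$. So $g_k(z)>0$ for $k\ne1$, and $z_k=a_k$ for $k\ne i,1$. This is (S3). If $i=1$ and she has a sentinel, the same argument with $g_2$ gives (S3).

Finally, let $i=1$ have no sentinel, so that she is not an overinvestor. If $z_1\ge0$, then (S2) holds. If $z_1<0$, then $1\in D$, so $H=\{1\}$. Hence $s_{-1}\le0$ and $\pi_1(s)\le\pi_1(s_1,0)\le v_1$.

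**Step 5: Case B.** Players outside $D$ have $U_k=\{0\}$, and we omit their coordinates. Define
$$P=\{p\in\mathbb R^D:\ \sigma(p)=0,\ \ p_k\ge-1\text{ for all }k,\ \ p_k\le0\text{ for }k\notin H\}.$$
Given $f:P\to\mathbb R^D$ and $i\in D$, call $p\in P$ *$i$-balanced* if there is $\lambda\in\mathbb R$ such that, for all $k\in D\setminus\{i\}$,
$$f_k(p)\le\lambda\ \text{ unless }p_k=-1,\qquad f_k(p)\ge\lambda\ \text{ unless }k\notin H\text{ and }p_k=0.\tag{3}$$

The following lemma is proved in Appendix A.2.

**Lemma 4.** *In Case B, for every $\theta\in(0,1)$ there is a Lipschitz map $f:P\to\mathbb R^D$ with $f(0)=0$ and the following property. For each $i\in D$, every $i$-balanced $p$ satisfies*
$$p_i\ge-\theta\mu(p)\qquad\text{or}\qquad p_k\le-1+\theta\ \text{ for all }k\in D\setminus\{i,j(i)\}.$$

Take $f$ from Lemma 4 with $\theta=\varepsilon/4$. Since $\|p\|_1\le2n\mu(p)$ on $P$, there is a constant $C$ with $\|f(p)\|_\infty\le C\mu(p)$.

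Let $Y$ be the compact convex set defined like $P$, but with $|\sigma|\le1$ in place of $\sigma=0$. For $z\in Y$ put $T(z)=\sum_{k\in H}(z_k+1)$. Since $|H|\geq 2$, we have $T(z)\ge\sigma(z)+2\ge1$. Define $p(z)$ by
$$p_k(z)+1=(z_k+1)\Big(1-\frac{\sigma(z)}{T(z)}\Big)\ \text{ for }k\in H,\qquad p_k(z)=z_k\ \text{ for }k\notin H.$$
This is a Lipschitz map from $Y$ to $P$. It satisfies $\|p(z)-z\|_1=|\sigma(z)|$, and $p_k(z)=-1$ if and only if $z_k=-1$.

Extend $z\mapsto f(p(z))$ to a bounded Lipschitz map $F$ on $\mathbb R^D$, coordinate by coordinate. Put $E_k=\delta F_k$. Choose $\delta>0$ so small that Step 3 applies, $|E_k|\le1$, and $\delta C\le\varepsilon/4$.

Let $i$ be any player, and let $z$ be an $i$-profile that violates (S1). By (2), some $k\in D\setminus\{i\}$ has $g_k(z)\le0$. So $\sigma(z)\le1$, and all coordinates of $z$ are at most $n$. Pick $k'\in H\setminus\{i\}$. Then $z_{k'}<b_{k'}$, so $g_{k'}(z)\ge0$ and $\sigma(z)\ge-1$. Thus $z\in Y$.

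Put $p=p(z)$ and $\lambda=-\sigma(z)/\delta$. Conditions (2) now give (3). Also $f_k(p)\le\lambda\le f_{k'}(p)$, so
$$\|z-p\|_1=\delta|\lambda|\le\tfrac\varepsilon4\mu(p).$$
It follows that $\mu(z)\ge\mu(p)/2$ and $\max_kz_k\le n\mu(p)\le2n\mu(z)$.

If $i\notin D$, then $z_i=0$ and (S2) holds. If $i\in D$, then $p$ is $i$-balanced. The first alternative in Lemma 4 gives $z_i\ge-\frac\varepsilon2\mu(p)\ge-\varepsilon\mu(z)$, which is (S2). The second gives $z_k\le-1+\frac\varepsilon2$ for $k\in D\setminus\{i,j(i)\}$, which is (S3). Lemma 2 completes the proof. ∎

### A.2 Proof of Lemma 4

Let $m=|D|$. All indices below range over $D$.

**The case $m=3$.** Here $H=D$, and we may number the players modulo 3 so that $j(i)=i+1$. Put $f_k(p)=p_{k-1}-p_{k+1}$. On $P$ we have $f_{i+2}(p)-f_{i+1}(p)=-3p_i$. If $p$ is $i$-balanced and $p_i<0$, then $f_{i+2}(p)>f_{i+1}(p)\ge\lambda$. So $p_{i+2}=-1$, as required.

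**The case $m\ge4$.** Let $\Sigma$ be the relative boundary of the simplex $\{y:\sigma(y)=0,\ y_k\ge-1\text{ for all }k\}$. Let $e_i$ be the vertex whose coordinates other than the $i$th equal $-1$. Every nonzero $p\in P$ has a unique representation $p=ry$ with $r=\mu(p)\in(0,1]$ and $y\in\Sigma$.

Radial projection is a bi-Lipschitz map from $\Sigma$ onto a round sphere of dimension $m-2\ge2$. We use it to give $\Sigma$ a smooth structure. We need two standard facts about a connected open subset $V$ of such a sphere.

- $V$ remains connected when finitely many points are removed.
- Any point of $V$ can be carried to any other by a smooth isotopy of the sphere that starts at the identity and is supported in a compact subset of $V$. See the proof of the Homogeneity Lemma in Milnor (1965, §4).

*A reference map.* Define $\phi:\Sigma\to\mathbb R^D$ by
$$\phi_k(y)=y_k+1\ \text{ for }k\in H,\qquad\phi_k(y)=2m(y_k+1)\ \text{ for }k\notin H.$$
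Put
$$\Omega=\{y\in\Sigma:y_k<0\text{ for all }k\notin H\},\qquad O_i=\{y\in\Omega:y_i=-1,\ y_k>-1\text{ for all }k\ne i\}.$$
The sets $O_i$ are convex, open in $\Sigma$ and pairwise disjoint. They contain no vertex.

There is exactly one point $o_i\in\Sigma$ whose $i$th coordinate is $-1$ and at which the numbers $\phi_k$, $k\neq i$, are all equal. Their common value is positive. It is at most $m$, because $H\setminus\{i\}\ne\emptyset$ and $\sum_k(y_k+1)=m$. The coordinates of $o_i$ outside $H$ are therefore at most $-\frac12$, so $o_i\in O_i$.

*The target regions.* Let $V_i$ be the connected component containing $e_{j(i)}$ of the open set
$$\{y\in\Omega:y_k<-1+\theta/2\text{ for all }k\ne i,j(i)\}.$$
The set $V_i$ meets $O_i$, since the segment from $o_i$ to $e_{j(i)}$ lies in $O_i$ apart from its last point. It also contains the part of the edge $[e_{j(i)},e_i]$ on which $y_i<0$. Hence $\{y\in V_i:y_i>-\theta\}$ is a nonempty open set.

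*Moving the points $o_i$.* First choose a diffeomorphism $h_1$ of $\Sigma$ that maps each $O_i$ to itself, fixes all other points, and carries each $o_i$ into $O_i\cap V_i$. This map does not change which coordinates of a point equal $-1$.

Next treat the players one at a time. For player $i$, remove from $V_i$ all vertices and the current images of the points $o_k$, $k\ne i$. What remains is open and connected. Use an isotopy supported there to carry the current image of $o_i$ to a point with $y_i>-\theta$.

Starting from $h_1$, run these $m$ isotopies in succession as a parameter $r$ decreases from $1$ to $1-\theta/2$. Keep the resulting map fixed for smaller $r$. This gives diffeomorphisms $h_r$, $r\in[0,1]$, such that $(r,y)\mapsto h_r^{-1}(y)$ is Lipschitz and:

- (i) each $h_r$ fixes all vertices and all points outside $\Omega$;
- (ii) $h_r(o_i)\in V_i$ for all $r$ and $i$;
- (iii) the $i$th coordinate of $h_r(o_i)$ exceeds $-\theta$ whenever $r\le1-\theta/2$.

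*The map $f$.* Put $f(0)=0$ and
$$f(ry)=r\,\phi\big(h_r^{-1}(y)\big).$$
For $p=ry$ and $p'=r'y'$ we have $|r-r'|\le\|p-p'\|_\infty$ and $r'(y-y')=p-p'-(r-r')y$. Since $\phi(h_r^{-1}(y))$ is bounded and Lipschitz in $(r,y)$, the map $f$ is Lipschitz.

*The balanced points.* The point $p=0$ satisfies the first alternative of the lemma. Let $p=ry\ne0$ be $i$-balanced, and put $x=h_r^{-1}(y)$. After dividing $\lambda$ by $r$, conditions (3) hold with $\phi_k(x)$ in place of $f_k(p)$. Applying them to a member of $H\setminus\{i\}$ gives $\lambda\le m$.

Suppose that $p_k=0$ for some $k\notin H$ with $k\ne i$. Then $y\notin\Omega$, so $x=y$ by (i), and $\phi_k(x)=2m>\lambda$. This contradicts (3). Therefore $\phi_k(x)\ge\lambda$ for all $k\ne i$.

We claim that the numbers $\phi_k(x)$, $k\neq i$, are all equal. If no $k\ne i$ has $p_k=-1$, they all equal $\lambda$. Otherwise $r=1$, and each $k$ with $p_k=-1$ has $x_k=-1$ and $\phi_k(x)=0$, by the choice of $h_1$. Then $\lambda\le0$. For the remaining $k\neq i$, conditions (3) give $0\le\phi_k(x)\le\lambda\le0$. This proves the claim.

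If the common value is zero, then $x=e_i$. By (i), $y=e_i$, so $p_i>0$.

If the common value is positive, then $x_k>-1$ for all $k\ne i$. Since $x\in\Sigma$, this forces $x_i=-1$. Hence $x=o_i$ and $y=h_r(o_i)$. When $r\le1-\theta/2$, property (iii) gives $p_i>-\theta r=-\theta\mu(p)$. When $r>1-\theta/2$, property (ii) gives
$$p_k<-(1-\theta/2)^2<-1+\theta\qquad\text{for all }k\ne i,j(i).\qquad∎$$

### A.3 Proof of Proposition 3

Condition (I) is necessary, so let $s^*=0\in U$. Whether player $i$ can gain by deviating depends only on $s^*$ and on $\psi=\psi_j^*$. Say that $\psi$ *deters* $i$ if it is a monotone biased belief, $0\in BR_j(\psi(0))$, and every deviation of $i$ has a plausible unprofitable equilibrium against it. We must determine, for each $i$ separately, when such a belief exists.

If $0\in BR_i(0)$, the blind belief $\beta_j(0)$ deters $i$, since every deviation has an equilibrium with $s_j=0$. So assume that $0\notin BR_i(0)$.

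If $j$ has substitutes, replace $s_i$ by $-s_i$. This preserves monotonicity of beliefs, gives $j$ complements, and turns $\succ_i$ into $>$. It reverses the externality on $j$, which we do not use. Write
$$x=s_i,\qquad y=s_j,\qquad x_0=\min S_i,\qquad A=BR_i,\qquad B=BR_j.$$
By Lemma 1(a), $\min A(t)$ is a monotone function of $t$.

**Necessity.** Let $\psi$ deter $i$. Condition (b) follows as in Section 4.1.

For (a) we follow HW. Suppose that $\min A(0)>0$, and let $(x,y)$ be a plausible equilibrium of the blind deviation $0$. Then $x\in A(0)$, so $\psi(x)\ge\psi(0)$. If this inequality is strict, Lemma 1(a) gives $y\ge0$. If it is an equality, then $(x,0)$ is an equilibrium, and plausibility gives $y=0$. In both cases $(x,y)$ is profitable, a contradiction. Thus $\max A(0)<0$, which is (a).

For (c), suppose that (c1) fails, so that $0\in B(x_0)$. If $\psi(0)=x_0$, then $\psi(x)=\psi(0)$ for all $x\in A(0)$. Every plausible equilibrium of the blind deviation $0$ then has $y=0$ and is profitable. So $\psi(0)>x_0$.

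Since $0\in B(x_0)\cap B(\psi(0))$, Lemma 1(a) shows that $0$ is an endpoint of $S_j$. It is not the lower endpoint, since that would give $M_i>v_i$. Hence $0=\max S_j$, and $B(t)=\{0\}$ for all $t>x_0$.

Suppose that (c2) also fails, so that $\min A(\hat t)\ge0$ for some $\hat t\in S_j$. By continuity, there is $x_1\in(\max A(0),0)$ with $\psi(x_1)>x_0$. Player $j$ therefore plays $0$ whenever $x\ge x_1$. By concavity, $\pi_i(x,0)>v_i$ on $[\min A(0),x_1]$. So for small $\tau>0$,
$$\pi_i>v_i\quad\text{on the rectangle }[\min A(0),x_1]\times[-\tau,0].$$

Let $\psi_i'(y)=\hat t$ for $y\le-\tau$, let $\psi_i'(0)=0$, and let $\psi_i'$ be affine in between. Consider any equilibrium $(x,y)$ of this deviation. If $y=0$, then $x\in A(0)$. If $y<0$, then $x<x_1$, so $\psi_i'(y)\ne\hat t$ and $y>-\tau$. Moreover, $\psi_i'(y)$ lies between $0$ and $\hat t$, so monotonicity of $\min A$ gives $x\ge\min A(0)$. Every equilibrium thus lies in the rectangle and is profitable, a contradiction.

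**Sufficiency under (a), (b) and (c1).** By (c1), $\beta_j(0)>x_0$. Put
$$\psi(x)=\max\big\{x_0,\ \beta_j(\rho_j(x^-))-x^-\big\}.$$
This belief is continuous and monotone. It equals $\beta_j(0)$ for $x\ge0$ and is strictly smaller for $x<0$.

Define $\tilde B(x)=B(\psi(x))\cap[\ell_j,\rho_j(x^-)]$. This set is nonempty by Lemma 1, because $\psi(x)\le\beta_j(\rho_j(x^-))$. The correspondence $\tilde B$ has convex values and a closed graph. For any deviation $\psi_i'$, Kakutani's theorem therefore gives an equilibrium with $x\in A(\psi_i'(y))$ and $y\in\tilde B(x)$.

If $x<0$, this equilibrium is plausible because $\psi(x)\neq\psi(0)$, and it is unprofitable by Lemma 3. If $x\ge0$, then (a) and concavity give $\pi_i(x,y)\le\pi_i(x,0)\le v_i$. Either $(x,y)$ is plausible, or $(x,0)$ is a plausible equilibrium. Hence $\psi$ deters $i$.

**Sufficiency under (a), (b) and (c2).** Let $x_1=\max_t\min A(t)$. The maximum is attained at an endpoint of $S_j$, and $x_1<0$ by (c2). Let $\psi$ equal $x_0$ for $x\le x_1$, equal $\max S_i$ for $x\ge0$, and be affine in between. Since $0=u_j$, we have $0\in B(\psi(0))$.

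For any deviation $\psi_i'$, put $x=\min A(\psi_i'(\ell_j))$. Then $x\le x_1$, so $\psi(x)=x_0\ne\psi(0)$. Since $\ell_j\in B(x_0)$, the profile $(x,\ell_j)$ is a plausible equilibrium. It pays player $i$ at most $M_i\le v_i$. Hence $\psi$ deters $i$. ∎
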